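# Littlestone Classes, Loss Staircases, and Generalized Mixability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice when the experts form a class of classifiers and the learner is scored by a general loss. For an unstructured pool and a mixable loss, Mhammedi and Williamson showed that no entropy gives a better regret bound than Shannon's. We determine what happens when the pool has structure. Each binary loss defines a *staircase* between its loss curve and a chord. We prove that, up to universal constants and an additive $O(d)$, the worst-case minimax regret over classes of Littlestone dimension $d$ is $d$ times the number of steps at scale $T/d$. The known $\sqrt{dT}$ rate of online classification is the extreme case. For the Brier loss the regret is $d\log_2\log_2(T/d)+O(d)$, whereas the aggregating algorithm guarantees only $O(d\log T)$. For each individual binary class of finite dimension it is $\rho\log_2\log_2T+O(1)$, where $\rho$ is an integer rank of the class. Finally, on finite classes the generalized aggregating algorithm attains the optimal constant regret, which can be exponentially smaller than the regret obtained with the Shannon entropy.

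## 1 Introduction

How fast one can learn from expert advice depends on the loss and on the experts. The role of the loss is well understood when $K$ experts may give arbitrary advice. If the loss is $\eta$-mixable, the *Aggregating Algorithm* (AA) has regret at most $\eta^{-1}\log K$, and this is optimal [17]. Reid et al. [16] replaced the Shannon entropy in the AA by a general entropy $\Phi$, hoping to match an entropy to each loss. Mhammedi and Williamson [12] characterized when the resulting *Generalized Aggregating Algorithm* (GAA) applies. They found that its bound never beats that of the AA.

In learning problems the experts are usually a class of functions, whose advice is far from arbitrary. For classifiers, learnability is governed by the Littlestone dimension $d$ [10]. Over $T$ rounds a binary class can be simulated by $(eT/d)^d$ experts [6]. This gives regret $O(\sqrt{dT\log T})$ for the absolute loss and $O(d\log T)$ for mixable losses. Sequential covering numbers [15] give the same $d\log T$ bound for the square loss.

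Alon et al. [2] removed the logarithm for the absolute loss and proved that $\sqrt{dT}$ is the true rate; see [3, 9] for larger label sets. To our knowledge, the true rate for general losses was not known, even for the Brier loss.

**Contributions.** We introduce the staircase of a loss and show that it determines the worst-case minimax regret for every $d$ and $T$, with constants independent of the loss (Theorem 3). No smoothness or mixability is assumed. The possible rates include $\sqrt T$, $\log T$, $\log\log T$ and $\log^*T$.

We then treat individual classes. For every symmetric curved loss, the regret is of the order of the staircase length times an integer rank of the class (Theorem 5). In particular, constant regret is possible exactly for finite classes. For the Brier loss we find the regret up to an additive term that does not depend on $T$ (Theorem 6).

Finally, we return to generalized mixability. When it is required only on the advice that a class can produce, the GAA attains the optimal constant regret, and the Shannon entropy can be exponentially worse (Theorem 8). The staircase also gives an explicit entropy for each loss (Example 1).

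**Layout.** In §2 we define the staircase. In §3 we state the regret theorems, and in §4 we connect them to the GAA. We close with a discussion. The proofs for §3 are in the appendices.

**Notation.** We write $[N]=\{1,\dots,N\}$, $\Delta_K$ for the probability simplex in $\mathbb R^K$, and $e_i$ for its vertices. Logarithms without a base are natural. The letter $C$ denotes a universal constant that may change from line to line.

## 2 Loss Functions

Outcomes lie in $\{0,1\}$, except in parts (i) and (ii) of Theorem 6. A loss assigns to each action $a$ a vector $\ell(a)=(\ell_0(a),\ell_1(a))$, and is bounded below. The finite part of its superprediction set is
$$\mathscr S=\{s\in\mathbb R^2: s\ge \ell(a)\text{ for some }a\},$$
and its Bayes risk is $\underline L(p)=\inf_{s\in\mathscr S}\langle p,s\rangle$.

An expert announces a label and pays 1 for a mistake. Thus the labels 0 and 1 have loss vectors $(0,1)$ and $(1,0)$.

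**Assumption 1.** The set $\mathscr S$ is closed and convex, and $(0,1)$ and $(1,0)$ are minimal points of $\mathscr S$ in the coordinate-wise order.

Convexity holds for mixable losses, and whenever the learner may randomize and is charged its expected loss. Minimality says that the experts' two actions are admissible. Regret is unchanged by adding a constant to the loss and scales with the loss. Hence the assumption also covers, for example, the log loss with experts that predict probability $\epsilon$ or $1-\epsilon$, where $0<\epsilon<1/2$.

For $w\in[0,1]$, define
$$\Gamma_0(w)=\min\{v:(v,1-w)\in\mathscr S\},\qquad \Gamma_1(w)=\min\{v:(1-w,v)\in\mathscr S\}.$$
So $\Gamma_0(w)$ is what the learner must pay on outcome 0 in order to save $w$ on outcome 1.

By Assumption 1, each $\Gamma\in\{\Gamma_0,\Gamma_1\}$ is convex, continuous and increasing. It satisfies $\Gamma(0)=0$, $\Gamma(1)=1$, and $0<\Gamma(w)\le w$ for $w>0$. We call $\ell$ *symmetric* if $\mathscr S$ is invariant under swapping coordinates, and *curved* if $\Gamma_0(1/2)<1/2$.

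**Definition 2 (Staircase).** The staircase of $\Gamma$ is the sequence $w_0=1/2$, $w_{i+1}=\Gamma(w_i)$. For $\tau\ge1$, the *staircase length* $m_\ell(\tau)$ is the least integer $m\ge1$ such that
$$\tau\, w_m\le m^2$$
for the staircases of both $\Gamma_0$ and $\Gamma_1$.

Geometrically, the staircase moves horizontally and vertically between the loss curve and the chord from $(1,0)$ to $(0,1)$. The function $m_\ell$ is non-decreasing and unbounded, and $m_\ell(4\tau)\le 2m_\ell(\tau)$. By convexity, the numbers
$$\lambda_i=\log(w_i/w_{i+1})\ge0$$
are non-decreasing in $i$.

## 3 Regret in the Game of Prediction with a Class of Experts

Let $\mathcal F$ be a non-empty class of functions from a set $\mathcal X$ to the outcomes. In round $t$ the environment shows $x_t\in\mathcal X$, the learner picks $a_t$, and the environment reveals $y_t$. The regret is
$$\sum_t\ell_{y_t}(a_t)-\min_{f\in\mathcal F}M_f,\qquad M_f=\#\{t:f(x_t)\ne y_t\}.$$
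We write $R_T(\mathcal F)$ for its minimax value over plays of at most $T$ rounds, and $R_\infty(\mathcal F)=\sup_TR_T(\mathcal F)$. Equivalently, the learner picks $s_t\in\mathscr S$ and pays $s_{t,y_t}$.

The *Littlestone dimension* $\operatorname{Ldim}\mathcal F$ is the largest depth of a complete binary tree shattered by $\mathcal F$. Here each internal node carries a point of $\mathcal X$, its two outgoing edges carry distinct labels, and every root-to-leaf path must agree with some $f\in\mathcal F$.

Every $s\in\mathscr S$ has a coordinate that is at least $\Gamma_0(1/2)$. Walking down a shattered tree therefore gives
$$R_T(\mathcal F)\ge\Gamma_0(1/2)\min\{T,\operatorname{Ldim}\mathcal F\}.\tag{1}$$

### 3.1 A Characterization of the Minimax Regret

**Theorem 3.** *For every loss satisfying Assumption 1 and all integers $1\le d\le T$,*
$$\boxed{\ \frac d8\big(m_\ell(T/d)-2\big)\ \le\ \sup_{\operatorname{Ldim}\mathcal F\le d}R_T(\mathcal F)\ \le\ C\,d\,m_\ell(T/d).\ }$$

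By (1), the two sides have the same order as the regret whenever $\Gamma_0(1/2)$ is bounded away from zero. Finding a rate thus reduces to iterating a scalar map.

| Loss | $\Gamma(w)$ | Order of the regret |
|---|---|---|
| Absolute | $w$ | $\sqrt{dT}$ |
| Absolute, with abstention at cost $\frac12-\gamma$, $0<\gamma\le\frac14$ | $\frac{1-2\gamma}{1+2\gamma}w$ for $w\le\frac12$ | $\min\{\sqrt{dT},\frac d\gamma\log(2+\gamma^2T/d)\}$ |
| Log, with experts at $\epsilon$ and $1-\epsilon$, $\epsilon$ fixed | $\sim\frac{\epsilon}{1-\epsilon}w$ as $w\to0$ | $d\log(2T/d)$ |
| Brier | $(1-\sqrt{1-w})^2$ | $d\log\log(4T/d)$ |
| A fixed loss with very flat ends | $e^{-1/w}$ near $0$ | $d\log^*(2T/d)$ |

The first row is the theorem of Alon et al. [2]. The second sharpens the bound $O(\gamma^{-1}d\log T)$ that follows from Neu and Zhivotovskiy [13]. It has the same form as the i.i.d. rate under bounded noise [11].

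### 3.2 The Rank of a Class and Constant Regret

For a fixed class and a long horizon, the dimension is replaced by a smaller invariant.

**Definition 4 (Rank).** An *$N$-comb* in $V\subseteq\{0,1\}^{\mathcal X}$ consists of points $x_1,\dots,x_N$ and labels $b_1,\dots,b_N$. Its *teeth* are
$$V_i=\{f\in V: f(x_j)=b_j\text{ for all }j<i,\ f(x_i)\ne b_i\},\qquad i\in[N].$$
Put $\rho_N(\varnothing)=-1$ and $\rho_N(V)\ge0$ for $V\neq\varnothing$. Put $\rho_N(V)\ge j+1$ if some $N$-comb in $V$ has $\rho_N(V_i)\ge j$ for all $i$. The *rank* of $\mathcal F$ is $\rho(\mathcal F)=\min_{N\ge2}\rho_N(\mathcal F)$.

This is a finitary form of Shelah's local $\omega$-rank, which Bhaskar [7] related to the growth of sequential shatter functions. We need only the following elementary facts.

The quantity $\rho_N$ is monotone under inclusion. The first point of a comb separates its first two teeth, so $\rho(\mathcal F)\le\operatorname{Ldim}\mathcal F$. Also, $\rho(\mathcal F)=0$ exactly when $\mathcal F$ is finite. Indeed, teeth are disjoint, and in an infinite class one can split repeatedly and keep an infinite side. For example, the subsets of $\mathbb N$ with at most $d$ elements have rank $d$.

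**Theorem 5.** *Let $\ell$ be symmetric and curved, and let $\operatorname{Ldim}\mathcal F<\infty$. Then*
$$\tfrac14\rho(\mathcal F)\,m_\ell(T)-O(1)\ \le\ R_T(\mathcal F)\ \le\ 11\rho(\mathcal F)\,m_\ell(T)+O(1),$$
*where the $O(1)$ terms depend only on $\ell$ and $\mathcal F$.*

Together with (1), this gives a trichotomy for each such loss. The regret is bounded for finite classes, of order $m_\ell(T)$ for infinite classes of finite dimension, and linear otherwise.

### 3.3 The Brier Loss

For $n\ge2$ outcomes, the Brier loss is $\ell_y(a)=\frac12\|a-e_y\|^2$ with $a\in\Delta_n$. Labels again pay 1 per mistake. For $n=2$ this is the square loss $(a-y)^2$ with $a\in[0,1]$.

**Theorem 6.** *Consider the Brier loss with $n\ge2$ outcomes, and let $d\ge1$.*

*(i) For $T\ge2d$,*
$$\sup_{\operatorname{Ldim}\mathcal F\le d}R_T(\mathcal F)=d\log_2\log_2(T/d)+O(d).$$

*(ii) For $K\ge2^d$,*
$$\sup_{\operatorname{Ldim}\mathcal F\le d,\ |\mathcal F|\le K}R_\infty(\mathcal F)=d\log_2\frac{\log_2K}{d}+O(d).$$

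*(iii) If $n=2$ and $\operatorname{Ldim}\mathcal F<\infty$, then*
$$R_T(\mathcal F)=\rho(\mathcal F)\log_2\log_2T+O(1).$$

*The implied constants are universal in (i) and (ii), and depend only on $\mathcal F$ in (iii).*

Here is the intuition for the double logarithm. Suppose that $N$ experts share the lead, and each predicts 1 at its own point only. The environment visits these points and draws outcome 1 with probability $q$. About $Nq$ experts move one step ahead, while a learner that predicts $q$ gains $Nq^2$ over the label 0. The environment can therefore afford $q\approx N^{-1/2}$, and each unit of regret turns $N$ leaders into $\sqrt N$.

## 4 The Generalized Aggregating Algorithm on a Class

Let $\mathcal F$ be a binary class with $K\ge2$ members. An *entropy* is a closed convex function $\Phi$ that is finite on $\Delta_K$. Its entropic dual is $\Phi^\star(\theta)=\max_{q\in\Delta_K}\langle q,\theta\rangle-\Phi(q)$. Write $\mu_y(x)=(\mathbf 1\{f(x)\ne y\})_{f\in\mathcal F}$.

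**Definition 7 ($\Phi$-mixability on a class).** The loss is *$\Phi$-mixable on $\mathcal F$* if, for all $\theta\in\mathbb R^K$ and $x\in\mathcal X$,
$$\big(\Phi^\star(\theta)-\Phi^\star(\theta-\mu_y(x))\big)_{y=0,1}\in\mathscr S.\tag{2}$$

This is the dual form of the condition in [12, 16], imposed only on advice that $\mathcal F$ can give. The GAA sets $\theta=-(M_f)_f$, using the mistakes made so far, and plays an action whose loss vector is at most (2). These vectors telescope, and $\Phi^\star(\theta)\ge\theta_f-\Phi(e_f)$. Hence its regret is at most
$$R^\Phi=\max_f\Phi(e_f)-\min_{\Delta_K}\Phi .$$
The AA with prior $\pi$ and learning rate $\eta$ is the case $\Phi=\eta^{-1}\mathrm{KL}(\cdot\|\pi)$.

**Theorem 8.** *If $R_\infty(\mathcal F)<\infty$, then the loss is $\Phi$-mixable on $\mathcal F$ for an entropy with $R^\Phi=R_\infty(\mathcal F)$. For the Brier loss and $d=\operatorname{Ldim}\mathcal F$, this entropy satisfies*
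$$R^\Phi\le d\log_2\frac{\log_2K}{d}+Cd.$$
*In contrast, if the Brier loss is $\Phi$-mixable on $\mathcal F$ for $\Phi=\eta^{-1}\mathrm{KL}(\cdot\|\pi)$, then $R^\Phi\ge\frac14\log_2K$.*

*Proof.* We use the value of the game as a potential, as in [14]. Let $U_T(\theta)$ be the minimax value of $\sum_ts_{t,y_t}+\max_f(\theta_f-M_f)$ over plays of at most $T$ rounds. Averaging two strategies shows that $U_T$ is convex. It is non-decreasing in $T$, and
$$\max_f\theta_f\le U_T(\theta)\le\max_f\theta_f+R_\infty(\mathcal F).$$
The first moves of nearly optimal strategies show that $(U_{T+1}(\theta)-U_T(\theta-\mu_y(x)))_y\in\mathscr S$. Since $\mathscr S$ is closed, $U=\lim_TU_T$ satisfies (2) in place of $\Phi^\star$.

By the displayed bounds, the Fenchel conjugate $\Phi$ of $U$ is at most 0 on $\Delta_K$ and infinite elsewhere. Thus $\Phi$ is an entropy, $\Phi^\star=U$, and $R^\Phi\le U(0)=R_\infty(\mathcal F)$. The reverse inequality holds because $R^\Phi$ is a valid regret bound. Theorem 6(ii) gives the second claim.

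For the last claim, choose $x$ and $\theta$ so that the exponential weights give mass $1/2$ to each label. Both coordinates of (2) are then at most $\eta^{-1}\log2$, and one of them must be at least $1/4$. So $\eta\le4\log2$, and $R^\Phi\ge\eta^{-1}\log K\ge\frac14\log_2K$. ∎

The AA can really suffer regret of this order. Take the $K$ indicator functions of single points, and repeatedly show the point of the least-weighted expert with outcome 1. After $j$ rounds its weight is at most $16^j/K$. While this weight is at most $1/4$, so is the coordinate $y=0$ of (2). The AA must then predict $a\le1/2$ and pay at least $1/4$. For this class, a better entropy can be written down explicitly.

**Example 1 (The staircase entropy).** Let $\ell$ be curved, and extend the staircase of $\Gamma=\Gamma_0$ to all $i\in\mathbb Z$ using $\Gamma^{-1}$. By convexity, $w_i$ and $1-w_{-i}$ tend to zero at least geometrically as $i\to\infty$. Put $\iota(w)=i$ for $w\in(w_i,w_{i-1}]$, and define
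$$\phi(q)=-\int_0^q\iota(w)\,dw,\qquad \Phi_\ell(q)=\sum_f\phi(q_f).$$

Let $\psi(r)=\max_{q\in[0,1]}(qr-\phi(q))$ and $v(r)=\psi(r)-\psi(r-1)$. Then $v(-i)=w_i$, and $v$ is linear between integers. Since $\Gamma$ is convex, $v(r)\ge\Gamma(v(r+1))$.

By Lagrange duality, $\Phi_\ell^\star(\theta)=\min_c\{c+\sum_f\psi(\theta_f-c)\}$. Take a minimizing $c$ and put $r=\theta_f-c$. At the point of expert $f$, the vector (2) is at least $(v(r),1-v(r+1))$, which lies in $\mathscr S$. So $\ell$ is $\Phi_\ell$-mixable on the class, and
$$R^{\Phi_\ell}=\phi(1)-K\phi(1/K)=\iota(1/K)+O(1).$$
For the Brier loss, $\phi(q)\sim-q\log_2\log_2(1/q)$ as $q\to0$, and the regret bound is $\log_2\log_2K+O(1)$.

## 5 Discussion and Future Work

For unstructured experts, one number, the mixability constant, summarizes a mixable loss. For a class of classifiers the whole staircase matters, and mixable losses can have different rates. Thus the optimality of the Shannon entropy in [12] depends on the advice being unrestricted. With restricted advice, a correspondence between losses and entropies of the kind sought in [16] does appear.

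Three questions remain. Theorems 3 and 5 concern two labels with equal mistake costs, and we do not know what replaces the staircase for a general set of advice. We have found the exact leading constant only for the Brier loss. Lastly, outside Example 1 our strategies come from backward induction, and we make no claim about their running time.

| Symbol | Description |
|---|---|
| $\mathscr S$, $\underline L$ | Finite part of the superprediction set, and Bayes risk |
| $\Gamma$, $w_i$, $\lambda_i$ | Loss curve, staircase, and logarithmic step sizes |
| $m_\ell$ | Staircase length (Definition 2) |
| $\rho(\mathcal F)$ | Rank (Definition 4) |
| $R_T(\mathcal F)$, $R^\Phi$ | Minimax regret, and regret bound of the GAA |

## A Technical Lemmas

Lemmas 9–11 apply both under Assumption 1 and to the Brier loss with $n$ outcomes.

### A.1 The Dual Game

A *stochastic environment* chooses $x_t$ and the law $p_t$ of $y_t$ as functions of $y_1,\dots,y_{t-1}$. Let $b_t$ be a most likely label under $p_t$, and put
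$$q_t=1-p_t(b_t),\quad z_t=\mathbf 1\{y_t\ne b_t\},\quad u_t=\log\frac{1-q_t}{q_t},\quad g_t=q_t-\underline L(p_t)\ge0.$$
A set $B\subseteq[T]$ is *predictable* if membership of $t$ depends only on $y_1,\dots,y_{t-1}$. For such a set, define
$$G(B)=\max_{f\in\mathcal F}\sum_{t\in B}\big(z_t-\mathbf 1\{f(x_t)\ne y_t\}\big),\qquad \mathcal V(B)=\mathbb E\Big[G(B)-\sum_{t\in B}g_t\Big].$$
Both $G$ and $\mathcal V$ are subadditive over partitions into predictable sets.

**Lemma 9.** *$R_T(\mathcal F)$ is the supremum of $\mathcal V([T])$ over stochastic environments.*

*Proof.* This is the standard duality argument [1]. The loss vectors of labels are minimal, so the environment can always extend a play without lowering the regret against the current best expert. We may therefore fix the length at $T$.

For any continuation values $U_y$, the minimax theorem gives
$$\inf_{s\in\mathscr S}\max_y(s_y+U_y)=\sup_p\big(\underline L(p)+\langle p,U\rangle\big).$$
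Backward induction yields $R_T=\sup\mathbb E[\sum_t\underline L(p_t)-\min_fM_f]$. It remains to substitute $\underline L(p_t)=q_t-g_t$ and $\mathbb Eq_t=\mathbb Ez_t$. ∎

### A.2 Trackers

A *tracker* keeps a set $V$, initially $\mathcal F$. Given $x$, it either predicts a label on its own or *asks a question*. If it asks, it is handed a label, predicts that label, and restricts $V$ to the functions with that label at $x$. If it predicts on its own, it may afterwards be *corrected* to a different label, which restricts $V$ in the same way. Otherwise $V$ stays unchanged.

It is a *$(k,\beta)$-tracker* if every run that leaves $V$ non-empty has at most $k$ corrections and $\beta$ questions. Questions are allowed only for binary labels. Once $V$ is empty, the tracker predicts a fixed label.

**Lemma 10.** *A class of dimension at most $d$ has a $(d,0)$-tracker. A binary class of finite rank $k$ has a $(k,\beta)$-tracker for some finite $\beta$.*

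*Proof.* For the first claim, predict a label whose restriction has the largest dimension [8, 10]. Every other restriction has smaller dimension than $V$.

For the second claim, fix $N$ with $\rho_N(\mathcal F)=k$. Ask if both restrictions have the same $\rho_N$ as $V$. Otherwise, predict a label whose restriction has the larger $\rho_N$. Each correction lowers $\rho_N(V)$.

Suppose that $N$ questions occurred with no correction between them, starting from a set $V$. Their points and answers would form a comb in $V$ whose teeth all have $\rho_N$ equal to $\rho_N(V)$. This is impossible, so $\beta=N(k+1)$ works. ∎

### A.3 Two Maximal Inequalities

The first inequality lets a tracker learn from a subset of its own mistakes, a device familiar from [5, 9].

**Lemma 11.** *Let $\mathcal F$ have a $(k,\beta)$-tracker. Let $B$ be predictable, $\eta>0$ and $\theta\in(0,\frac12]$. Put $\varepsilon=0$ if $u_t\ge\eta$ always holds on $B$, and $\varepsilon=\eta/2$ otherwise. Then*
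$$\mathbb EG(B)\le k+\frac{k\log(1/\theta)+\beta+1}{\eta}+\mathbb E\sum_{t\in B}\Big(\frac{2\theta q_t}{\eta}+\varepsilon\Big).$$
*In particular, if $g_t\ge c$ on $B$ for some $c\in(0,1]$, then*
$$\mathcal V(B)\le k+\big(k\log(4/c^2)+\beta+1\big)/c.\tag{3}$$

*Proof.* Run the tracker on the rounds in $B$, and answer its questions by fair coins. After each wrong prediction of its own, correct it to $y_t$ with probability $\theta$. Let $\hat y_t$ be its predictions, and put
$$W=\mathbb E_{\rm coins}\exp\Big(\eta\sum_{t\in B}\big(z_t-\mathbf 1\{\hat y_t\ne y_t\}-\varepsilon\big)\Big).$$

For fixed coins, $\hat y_t$ is predictable. The variable $z_t-\mathbf 1\{\hat y_t\ne y_t\}$ lies in $[-1,1]$ and has non-positive conditional mean. So its conditional exponential moment at $\eta$ is at most $e^{\eta^2/2}$. The moment equals 1 if $\hat y_t=b_t$. Otherwise it is at most $q_te^\eta+(1-q_t)e^{-\eta}$, which is at most 1 when $\eta\le u_t$. Hence $\mathbb EW\le1$.

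Fix the outcomes, let $f$ attain $G(B)$, and put $Z=\sum_Bz_t$. Suppose that $G(B)\ge0$, so that $f$ makes at most $Z$ mistakes on $B$. Consider the event that all answers agree with $f$, and that a wrong prediction is corrected exactly when $f$ is right.

On this event $f$ stays in $V$. So the event has probability at least $2^{-\beta}\theta^k(1-\theta)^Z$, and on it the tracker makes at most $k$ more mistakes than $f$. Therefore
$$\log(1+W)\ge\eta\big(G(B)-k-\varepsilon|B|\big)-\beta-k\log(1/\theta)-2\theta Z.$$
This inequality is trivial when $G(B)<0$. Take expectations and use $\mathbb E\log(1+W)\le1$. For (3), take $\eta=c$ and $\theta=c^2/4$. ∎

The second inequality is needed when $q_t$ is close to $1/2$. It localizes the fractional covering and chaining argument of [2], written here in PAC-Bayesian form [4].

**Lemma 12.** *Let the labels be binary, let $\operatorname{Ldim}\mathcal F\le d$, and let $B$ be predictable. Put $\xi_t=2(z_t-q_t)$. For $\gamma=2^{-I}$ with $I\in\{0,1,\dots\}$, and $\nu\in(0,1]$,*
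$$\mathbb E\max_f\sum_{t\in B}\mathbf 1\{f(x_t)\ne b_t\}(\xi_t-\gamma)\le\frac{Cd}{\gamma}\log\frac2\nu+\nu\gamma\,\mathbb E|B|.$$

*Proof.* For $J\in\{0,1\}^T$, run the $(d,0)$-tracker on $B$, and correct it to the opposite label whenever $J_t=1$. Let $\sigma_t(J)$ indicate that its label, after any correction, differs from $b_t$. For fixed $J$ this is predictable. Let $P$ make the $J_t$ independent Bernoulli variables of mean $\theta=\nu\gamma^2/16$.

Given the outcomes, let $f$ attain the maximum and put $\sigma^*_t=\mathbf 1\{f(x_t)\ne b_t\}$. For $0\le i\le I$, define a law $Q_i$ for $J$ sequentially. Off $B$, it follows $P$. On $B$, it sets $J_t=1$ with probability $4^{-i}$ if the tracker disagrees with $f(x_t)$, and sets $J_t=0$ otherwise.

Under $Q_i$, the function $f$ stays in $V$, so there are at most $d$ corrections. The expected number of disagreements is therefore at most $4^id$. Consequently,
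$$\mathbb E_{Q_i}\sum_B|\sigma_t-\sigma_t^*|\le4^id,\qquad \mathrm{KL}(Q_i\|P)\le\kappa_i:=d\log\frac{4^{-i}}\theta+2\theta|B|.$$
Moreover, $\sigma=\sigma^*$ under $Q_0$.

Let $c_t$ be predictable coefficients that depend on an auxiliary variable. Let $P'$ be a fixed law for that variable, and let $Q$ be a law that may depend on the outcomes. Hoeffding's lemma and the Donsker–Varadhan inequality give, for $\lambda>0$,
$$\mathbb E\,\mathbb E_Q\sum_B\Big(c_t\xi_t-\frac\lambda2c_t^2\Big)\le\frac{\mathbb E\,\mathrm{KL}(Q\|P')}\lambda.$$

For $1\le i\le I$, apply this with $Q=Q_{i-1}\otimes Q_i$, $P'=P\otimes P$, $c_t=\sigma_t(J)-\sigma_t(J')$ and $\lambda=2^{-i}$. We obtain
$$\mathbb E\,(\mathbb E_{Q_{i-1}}-\mathbb E_{Q_i})\sum_B\sigma_t\xi_t\le2^id+2^{i+1}\mathbb E\kappa_{i-1}.$$
Applying it with $Q=Q_I$, $c_t=\sigma_t$ and $\lambda=2\gamma$ gives
$$\mathbb E\,\mathbb E_{Q_I}\sum_B\sigma_t(\xi_t-\gamma)\le2^{I-1}\mathbb E\kappa_I.$$
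Finally, $\gamma\,\mathbb E_{Q_I}\sum_B(\sigma_t-\sigma^*_t)\le2^Id$. Adding these inequalities bounds the left side of the lemma by
$$3\cdot2^Id+\sum_{i=0}^I2^{i+2}\Big(d\log\frac{16\cdot4^{I-i}}\nu+2\theta\,\mathbb E|B|\Big)\le\frac{Cd}\gamma\log\frac2\nu+\nu\gamma\,\mathbb E|B|.\qquad∎$$

### A.4 The Reset Game

The lower bounds come from a sequential search game, in the spirit of [18]. An integer *level* starts at 0. In each round the learner picks $s_t\in\mathscr S$, the environment picks $y_t\in\{0,1\}$, and the level changes by $2y_t-1$. Before each round, and after the last, the environment may openly reset the level to 0. It stops when it likes and receives
$$\sum_t(s_{t,y_t}-y_t)+\text{final level}.$$
Let $A(\tau)\ge0$ be the minimax value with at most $\tau$ rounds.

**Lemma 13.** *Suppose that $\rho_{\tau+2}(\mathcal F)\ge k$. Suppose also that either $\ell$ is symmetric or all the witnessing combs have labels 0. Then $R_{k\tau}(\mathcal F)\ge kA(\tau)$.*

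*Proof.* The environment plays the reset game on a comb. It shows the current point $x_i$, and moves to $x_{i+1}$ at each reset. When $b_i=1$ it exchanges the roles of the labels, using symmetry.

Every function in the final tooth predicts $b_j$ at the earlier points and $1-b_i$ at the current point. So the regret against each of them equals the payoff of the reset game, which can be made at least $A(\tau)$ up to an arbitrarily small error. The environment then continues inside that tooth, playing $k$ games in all. ∎

**Lemma 14.** *Let $(w_i)$ be the staircase of $\Gamma_0$, and let $m\ge1$ be least with $\tau w_m\le m^2$. Then $A(\tau)\ge(m-1)/4$. For the Brier loss and $\tau\ge2$, we have $A(\tau)\ge\log_2\log_2\tau-18$.*

*Proof.* Fix $R>A(\tau)$ and put $\delta=R/\tau$. Remove the limit on the number of rounds, and charge the environment $\delta$ per round. Let $\varphi(r)$ be the value of this game when the level starts at $r$.

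The learner can restart, every $\tau$ rounds, a strategy that guarantees $R$. The payoff before charges is a sum of block payoffs, once we append a reset to each block that is followed by a later reset. A play of length $t$ therefore yields at most $\lceil t/\tau\rceil R-\delta t\le R$. Hence $\varphi(0)\le R$.

Stopping at once gives $\varphi(r)\ge r$, and resetting at once gives $\varphi(-1)\ge\varphi(0)$. Also $\varphi(r)\le\varphi(0)+\max\{r,0\}$, so $\varphi$ is finite. Put $v_r=\varphi(r)-\varphi(r-1)$. For every integer $M\ge0$,
$$v_0\le0,\qquad\sum_{r=1}^Mv_r\ge M-R.\tag{4}$$

For each $\epsilon>0$, the first move $s$ of an $\epsilon$-optimal strategy from level $r$ satisfies
$$\max\{s_0+\varphi(r-1),\ s_1-1+\varphi(r+1)\}-\delta\le\varphi(r)+\epsilon.$$
Since $\mathscr S$ is closed, it follows that
$$(v_r+\delta,\ 1-v_{r+1}+\delta)\in\mathscr S.\tag{5}$$

[**General losses**] Let $M=\lfloor4R\rfloor+1$, and suppose that $w_M>4M\delta$. Then $\delta<1/8$. By (4), some $r\in[M]$ has $v_r\ge3/4$, so $v_r-\delta\ge w_0$. We claim that, for $0\le i\le r$,
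$$v_{r-i}-\delta\ge w_i':=w_i-4i\delta(1-w_i).$$
Note that $0<w_i'\le w_i$. Assume the claim for some $i<r$. By convexity and $\Gamma_0(1)=1$, the slopes of $\Gamma_0$ to the left of $w_i$ are at most $(1-w_{i+1})/(1-w_i)$. So (5) gives
$$v_{r-i-1}-\delta\ge\Gamma_0(w_i')-2\delta\ge w_{i+1}-4i\delta(1-w_{i+1})-2\delta\ge w_{i+1}'.$$
This proves the claim, and the case $i=r$ contradicts $v_0\le0$.

Therefore $\tau w_M\le4MR\le M^2$, so $m\le4R+1$. Now let $R\downarrow A(\tau)$.

[**The Brier loss**] We may assume that $\tau\ge4$ and $R\le\sqrt\tau$, so $\delta\le\tau^{-1/2}\le1/2$. By (5), some $a\in[0,1]$ has $a^2\le v_r+\delta$ and $v_{r+1}-\delta\le2a$. Hence
$$v_{r+1}+\delta\le2\delta+2\sqrt{v_r+\delta}.$$
Induction from $v_0\le0$ gives $v_r+\delta\le16\delta^{2^{-r}}$ for $r\ge0$. With $M=\lfloor\log_2\log_2(1/\delta)\rfloor$, it follows that $\sum_{r=1}^Mv_r\le16\sum_{j\ge0}2^{-2^j}\le16$. By (4), $R\ge M-16\ge\log_2\log_2\tau-18$. ∎

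## B Proofs of Results in the Main Body

Let $\mathcal F_{d,N}$ be the class of binary functions on $[d]\times[N]$ with exactly one 1 in each of the $d$ rows. It has $N^d$ members. Predicting 0 except at known 1's makes at most $d$ mistakes, so its dimension is at most $d$. Its rows are combs with labels 0, and they witness $\rho_N(\mathcal F_{d,N})\ge d$.

### B.1 Proof of Theorem 3

[**Lower bound**] Put $\tau=\lfloor T/d\rfloor$. After exchanging the labels if necessary, $m_\ell(\tau)$ is determined by $\Gamma_0$. Lemmas 13 and 14 give $R_T(\mathcal F_{d,\tau+2})\ge d(m_\ell(\tau)-1)/4$. It remains to use $m_\ell(T/d)\le2m_\ell(\tau)$.

[**Upper bound**] Fix a stochastic environment. Put $m=m_\ell(T/d)$ and $\delta=dm/T$, and write
$$\mathcal V_\delta(B)=\mathcal V(B)-\delta\,\mathbb E|B|.$$
Since $\delta T=dm$, Lemma 9 reduces the claim to $\mathcal V_\delta([T])\le Cdm$.

Rounds with $q_t=0$ contribute at most zero. We treat the remaining rounds with $b_t=0$ using the staircase of $\Gamma_0$. Those with $b_t=1$ are treated identically using $\Gamma_1$. Since $(w_{i+1},1-w_i)\in\mathscr S$, and by the definition of $m$,
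$$g_t\ge q_tw_i-(1-q_t)w_{i+1}=q_tw_i(1-e^{u_t-\lambda_i}),\qquad \delta\ge w_m/m.\tag{6}$$

Let $\eta_0$ be the integer power of two in $(\frac1{2m},\frac1m]$. Let $\eta$ range over $\eta_0,2\eta_0,4\eta_0,\dots$. Define the bands $B_{\eta_0}=\{t:u_t<2\eta_0\}$ and $B_\eta=\{t:\eta\le u_t<2\eta\}$ for $\eta>\eta_0$.

Let $i(\eta)$ be the least $i<m$ with $\lambda_i\ge4\eta$, or $m$ if there is none. Since the $\lambda_j$ are non-decreasing, $w_{i(\eta)}=\frac12e^{-\alpha(\eta)}$, where
$$\alpha(\eta)=\sum_{j<m:\ \lambda_j<4\eta}\lambda_j.$$
Exchanging the order of summation gives the key estimate
$$\sum_\eta\frac{\alpha(\eta)}\eta=\sum_{j<m}\lambda_j\sum_{\eta>\lambda_j/4}\frac1\eta\le8m.\tag{7}$$
By (6), every $t\in B_\eta$ satisfies
$$g_t+\delta\ge w_{i(\eta)}\min\{q_t(1-e^{-2\eta}),\ 1/m\}.\tag{8}$$

*Bands with $\eta\le1$.* Here $q_t\ge1/(1+e^2)$, so $q_t(1-e^{-2\eta})\ge\eta/11\ge1/(22m)$. Thus (8) gives
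$$g_t+\delta\ge\frac{e^{-\alpha(\eta)}}{44m}.$$
For binary labels, we also have
$$G(B)=\max_f\sum_{t\in B}\mathbf 1\{f(x_t)\ne b_t\}\big(\xi_t-(1-2q_t)\big).$$

If $\eta>\eta_0$, then $1-2q_t=\tanh(u_t/2)\ge\eta/4$. Lemma 12 with $\gamma=\eta/4$ and $\nu=e^{-\alpha(\eta)}/(11\eta m)$ gives
$$\mathcal V_\delta(B_\eta)\le\frac{Cd}\eta\big(\alpha(\eta)+\log(22\eta m)\big).$$
By (7) and the choice of $\eta_0$, these bounds sum to at most $Cdm$.

For the first band, $\alpha(\eta_0)\le4\eta_0m\le4$. Let $\gamma$ be the largest power of two not exceeding $e^{-4}/(88m)$, so that $g_t+\delta\ge2\gamma$. Lemma 12 with $\nu=1$ gives $\mathbb EG(B_{\eta_0})\le Cd/\gamma+2\gamma\,\mathbb E|B_{\eta_0}|$. Hence $\mathcal V_\delta(B_{\eta_0})\le Cdm$.

*Bands with $\eta\ge2$.* Merge the bands that have the same value of $i(\eta)$. This leaves at most $m+1$ groups. Consider a group $B$ with smallest parameter $\eta$, and put $\theta=w_{i(\eta)}/(2m)$. On $B$ we have $u_t\ge\eta$, and (8) gives $g_t+\delta\ge\theta q_t\ge2\theta q_t/\eta$. Lemma 11 with the $(d,0)$-tracker yields
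$$\mathcal V_\delta(B)\le d+\frac{d\alpha(\eta)+d\log(4m)+1}\eta.$$
Different groups have different smallest parameters. By (7), the sum over groups is at most $Cdm$. Subadditivity completes the proof. ∎

### B.2 Proof of Theorem 5

Put $k=\rho(\mathcal F)$. Since $\ell$ is symmetric there is a single staircase, and since it is curved, $\lambda_0>0$.

[**Lower bound**] This is trivial for $k=0$. For $T\ge k\ge1$, Lemmas 13 and 14 give $R_T\ge k(m_\ell(\lfloor T/k\rfloor)-1)/4$. Since $w_{i+j}\le e^{-j\lambda_0}w_i$, we have $m_\ell(T)\le m_\ell(\lfloor T/k\rfloor)+O(1)$.

[**Upper bound**] Use the $(k,\beta)$-tracker of Lemma 10, and again discard rounds with $q_t=0$. Fix a power of two $\eta_1\le\min\{1,\lambda_0/2\}$. If $u_t<\eta_1$, the first inequality in (6) gives $g_t\ge(1-e^{-\lambda_0/2})/8$. By (3), these rounds contribute $O(1)$.

If $k=0$, apply Lemma 11 to the other rounds with $\eta=\eta_1$, and let $\theta\to0$. They too contribute $O(1)$.

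If $k\ge1$, put $m=m_\ell(T)$ and $\delta=m/T\ge w_m/m$. Split the other rounds into bands $\{\eta\le u_t<2\eta\}$ for $\eta=\eta_1,2\eta_1,\dots$. Merge them by the value of $i(\eta)$, as in B.1. Inequalities (7) and (8) still hold, and (8) gives $g_t+\delta\ge q_tw_{i(\eta)}\eta_1/(2m)$.

Apply Lemma 11 to each group, with its smallest $\eta$ and with $\theta=w_{i(\eta)}\eta_1^2/(4m)$. Summing over the at most $m+1$ groups and adding $\delta T=m$, we obtain
$$R_T(\mathcal F)\le k(m+1)+8km+m+O(\log(2m))\le11km+O(1).\qquad∎$$

### B.3 Proof of Theorem 6

[**Lower bounds**] It suffices to use two of the $n$ outcomes. Indeed, for $y\in\{0,1\}$ we have $\frac12\|a-e_y\|^2\ge(a'-y)^2$, where $a'=(1+a_1-a_0)/2\in[0,1]$.

Now apply Lemmas 13 and 14. For (i), use $\mathcal F_{d,\tau+2}$ with $\tau=\lfloor T/d\rfloor$. For (ii), use the same class with $\tau=\lfloor K^{1/d}\rfloor-2$; the claim is trivial if $\tau<2$. For (iii), when $\rho(\mathcal F)\ge1$, use $\mathcal F$ itself with $\tau=\lfloor T/\rho(\mathcal F)\rfloor$.

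[**Upper bounds**] Rank zero is covered by Theorem 5. By Lemma 10, the other claims follow from this statement: if $\mathcal F$ has a $(k,\beta)$-tracker with $k\ge1$, then
$$R_T(\mathcal F)\le k\log_2H+C(k+\beta),\qquad H=\max\Big\{4,\ \min\Big\{\log\frac Tk,\ \frac{\log|\mathcal F|}k\Big\}\Big\}.\tag{9}$$

Fix a stochastic environment. Since $\underline L(p)=\frac12(1-\|p\|^2)$, we have $g_t\ge q_t^2/2$. We split the rounds according to $h_t=\log\frac1{2q_t}$.

*Rounds with $h_t<4$.* Here $g_t\ge e^{-8}/8$. By (3), these rounds contribute at most $C(k+\beta)$.

*Rounds with $h_t>H$.* Call this set $B$. If $H\ge\log(T/k)$, then $\mathbb EG(B)\le\mathbb E\sum_Bq_t\le k$.

Otherwise $H\ge k^{-1}\log|\mathcal F|$. Since $u_t\ge h_t>H$, the moment bound in the proof of Lemma 11 applies to each fixed $f$ with $\eta=H$. Summing over $f$ gives $\mathbb Ee^{HG(B)}\le|\mathcal F|$. By Jensen's inequality, again $\mathbb EG(B)\le k$.

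*Rounds with $4\le h_t\le H$.* Call this set $B$, and run the tracker on it. Answer its questions by fair coins. After a wrong prediction of its own, correct it to $y_t$ with probability $q_t$ if $z_t=1$, and with probability $1/2$ if $z_t=0$.

Attach to each round $t\in B$ the factor
$$\begin{cases}e^{h_t}&\text{if }\hat y_t=y_t\ne b_t,\\ 1/2&\text{if }\hat y_t\ne y_t=b_t,\\ 1&\text{otherwise.}\end{cases}$$
Let $W$ be the average over the coins of the product of these factors. If $\hat y_t=b_t$, the factor is 1. Otherwise $p_t(\hat y_t)\le q_t$, so its conditional mean is at most $q_te^{h_t}+(1-q_t)/2\le1$. Hence $\mathbb EW\le1$.

Fix the outcomes, and let $f$ attain $G(B)$. Call $t\in B$ a *win* if $f(x_t)=y_t\ne b_t$, and a *defeat* if $f(x_t)\ne y_t=b_t$. If there are $n_+$ wins and $n_-$ defeats, then $G(B)=n_+-n_-$. Order the wins by increasing $h_t$, and let $S_j$ be the sum of $h_t$ over the first $j$ wins in this order. Put $Y=\sum_Bz_tq_t$.

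Fix $j$ with $k\le j\le n_+$, and consider the following event for the coins. All answers agree with $f$. A wrong prediction is corrected exactly when $f$ is right and the round is not among the last $n_+-j$ wins. On this event $f$ stays in $V$, so there are at most $k$ corrections. Let $E$ be the set of corrected wins.

We bound the probability of this event times the product of the factors on it:

- The answers contribute at least $2^{-\beta}$.
- Each of the first $j$ wins outside $E$ is predicted correctly and contributes $e^{h_t}$. Other correct predictions have factor at least 1.
- Each round in $E$ contributes $q_t=e^{-h_t}/2$.
- Every other wrong prediction with $z_t=1$ contributes at least $1-q_t\ge e^{-2q_t}$.
- A wrong prediction with $z_t=0$ is either corrected or a defeat. There are at most $k+n_-$ of these, and each contributes at least $1/4$.

Therefore
$$S_j-2\sum_{t\in E}h_t\le D:=\log(1+W)+2Y+2n_-+3k+\beta.$$
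The number $D$ does not depend on $j$. The set $E$ consists of at most $k$ of the first $j$ wins, so $\sum_Eh_t\le S_j-S_{j-k}$. Hence $2S_{j-k}-S_j\le D$. For all $k\le j\le n_+$, this gives
$$S_j-D\ge2(S_{j-k}-D),\qquad S_{j-k}-D\le S_j-S_{j-k}\le kH.\tag{10}$$

Put $j_0=\lceil(D+k)/4\rceil$ and $r=\lfloor\log_2H\rfloor+1$. Suppose that $n_+\ge j_0+(r+1)k$. Since every $h_t$ is at least 4, we have $S_{j_0}-D\ge k$. Applying the first inequality in (10) $r$ times, and then the second, gives
$$2^rk\le S_{j_0+rk}-D\le kH,$$
which is false. So $n_+<j_0+(r+1)k$, and consequently
$$G(B)\le k\log_2H+3k+\frac\beta4+1+\frac14\log(1+W)+\frac Y2.$$

Finally, $\mathbb EY/2=\mathbb E\sum_Bq_t^2/2\le\mathbb E\sum_Bg_t$. Thus $\mathcal V(B)\le k\log_2H+3k+\beta/4+2$. Adding the three contributions and applying Lemma 9 proves (9). ∎
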